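# Species sampling models: the sample size needed to learn the number of species

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study species sampling models in which the frequencies of finitely many species are obtained by normalizing independent and identically distributed abundances. We ask how many observations the posterior needs in order to find the number of species $k$ with vanishing relative error, when $k$ is large and the abundances follow the law specified by the model. For priors with power-law decay and four classes of abundance laws, we find the exact order of this sample size. Below it, populations with $k$ and $2k$ species cannot be told apart by any method. The order is $k^{1/2}$ for abundances with finite variance. For Pareto abundances it grows polynomially in $k$ at every tail index except that of Zipf's law, where it falls to $(\log k)^3$. We then optimize over all abundance laws. On average under the prior proportional to $1/k$ on $\{1,\ldots,N\}$, a single law makes $(\log\log N)^{3+\eta}$ observations enough for every $\eta>0$, and no law makes $(\log\log N)^{3-\eta}$ enough.

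*Some key words*: Bayesian consistency; Exchangeable random partition; Regular variation; Sample size; Species sampling model; Zipf's law.

## 1. INTRODUCTION

The subject of this paper is the amount of data needed to learn the number of species $K$. Our starting point is Bissiri et al. (2013), who give $K$ a prior and normalize $K$ independent abundances with a common law; see also Ongaro & Cattaneo (2004) and Argiento & De Iorio (2022). They prove, under regularity conditions, that the posterior for $K$ is consistent for a fixed population. Their limit describes what happens after every species has been seen. We ask how much earlier the posterior finds $K$ in a large population, and which abundance law lets it do so soonest.

Parametric estimation of a population size has a long history, including Harris (1968) for equal frequencies, McNeil (1973) for vocabularies, and the asymptotic theory of Sanathanan (1972), in which a fixed fraction of the population is observed. With $k$ equal frequencies, the birthday problem gives the classical order $k^{1/2}$. If all that is known is that each frequency is at least $1/k$, estimation with error at most a small fixed fraction of $k$ takes of order $k/\log k$ observations (Valiant & Valiant, 2011; Wu & Yang, 2019). Favaro & Naulet (2023) exploit power-law tails for a different target, the number of new species in a further sample.

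Theorem 1 below gives a necessary and sufficient sample size for the posterior, with a matching lower bound for all procedures. It recovers the birthday order when the variance is finite, and shows that heavy tails can make the problem either far easier or harder. Theorem 2 identifies the best exponent over all abundance laws. To our knowledge, the heavy-tailed thresholds and this optimum are new. The abundance law is taken to be known up to scale throughout. Some assumption of this kind is unavoidable, since rare species can otherwise be added without visible effect on the sample (Haegeman et al., 2013).

## 2. THE MODEL

Let $V,V_1,V_2,\ldots$ be independent positive random variables with a common law, independent of $K\sim\pi$, and put $T_l=V_1+\cdots+V_l$. Given these variables, individuals are drawn independently, and each belongs to species $j\le K$ with probability $V_j/T_K$. Species labels come independently from a diffuse distribution, so the data reduce to the partition $\Pi_n$ of $\{1,\ldots,n\}$ by species. Write $K_n$ for its number of blocks, $\pi_n$ for the posterior of $K$, and $\mathbb P_l$ for $\mathbb P(\cdot\mid K=l)$. Let $\mathrm{TV}_n(k,l)$ be the total variation distance between the laws of $\Pi_n$ under $\mathbb P_k$ and $\mathbb P_l$.

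We use the familiar embedding in continuous time, in which species $j$ is sighted at the points of a Poisson process of rate $V_j$. The first $n$ sightings form the sample. The last of them occurs at time $U_n=\Gamma_n/T_K$, where $\Gamma_n$ is an independent gamma variable with shape $n$. This is the latent variable of James et al. (2009). Put

$$q_j(u)=\frac{\mathbb E\{e^{-uV}(uV)^j\}}{j!},\qquad Q(u)=1-\mathbb E(e^{-uV}),\qquad R(u)=Q(u)-q_1(u).$$

Thus $Q$ and $R$ are the distribution functions of the first and second sighting times of a species. Define $\Theta$ on $(0,1)$ by $\Theta\{Q(u)\}=R(u)/Q(u)$.

For $r\ge2$, let $\tau$ be the time at which the $r$th species is discovered, let $Y=Q(\tau)$, and let $D$ be the number of species seen at least twice by then. The sighting processes are independent and identically distributed. Hence, under $\mathbb P_l$ with $l\ge r$, $Y$ is the $r$th order statistic of $l$ uniform variables. Given $\tau$, the $r-1$ earlier species are independent and conditioned only on having been seen. Therefore

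$$Y\sim\mathrm{Beta}(r,l-r+1),\qquad D\mid Y\sim\mathrm{Bin}\{r-1,\Theta(Y)\}.\tag{1}$$

Formula (1) shows how the model differs from a mixed Poisson model with known sampling effort. If $\tau$ were observed, $r/Y$ would estimate $K$ consistently as soon as $r\to\infty$, whatever the law of $V$. The partition does not record time. It does determine $D$ when $K_n\ge r$, and $D$ is informative about $K$ to the extent that $\Theta$ varies near zero.

## 3. CONSISTENCY IN LARGE POPULATIONS

Let $k\to\infty$, and let the sample size $n=n(k)$ be any sequence. We call the posterior *consistent in ratio* if, for every $\varepsilon>0$,

$$\pi_n\{l:|\log(l/k)|>\varepsilon\}\to0\quad\text{in }\mathbb P_k\text{-probability}.$$

We write $x\asymp y$ when $x/y$ is bounded away from zero and infinity.

**THEOREM 1.** *Suppose that $\pi(l)\asymp l^{-1-\gamma}$ for some $\gamma>0$, and that one of the following holds, where $\lambda>0$.*

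*a) $\mathbb E(V^2)<\infty$. Put $\nu(k)=k^{1/2}$.*

*b) $\mathbb P(V>v)\sim\lambda v^{-\alpha}$ as $v\to\infty$, with $1<\alpha\le2$. Put $\nu(k)=k^{1-1/\alpha}$ if $\alpha<2$, and $\nu(k)=(k/\log k)^{1/2}$ if $\alpha=2$.*

*c) On some half-line $(v_0,\infty)$, $V$ has a density $\lambda v^{-2}+O(v^{-1-\beta})$, with $\beta>1$. Put $\nu(k)=(\log k)^3$.*

*d) On some half-line $(v_0,\infty)$, $V$ has a density $\lambda v^{-1-\alpha}+O(v^{-1-\beta})$, with $0<\alpha<1$ and $\beta>\alpha$. Moreover, $Q(u)=au^\alpha+bu^\beta+o(u^\beta)$ as $u\to0$, where $a=\lambda\Gamma(1-\alpha)/\alpha$ and $b\ne0$. Put $\nu(k)=k^{1/\alpha-1/(2\beta-\alpha)}$.*

*Then:*

*(i) the posterior is consistent in ratio if and only if $n/\nu(k)\to\infty$;*

*(ii) for all $A,\eta>0$ there is $\delta>0$ such that $\mathrm{TV}_n(k,l)\le\eta$ whenever $k$ is large, $n\le A\nu(k)$ and $k\le l\le e^\delta k$;*

*(iii) if $n/\nu(k)\to0$, then $\max_{k\le l\le Mk}\mathrm{TV}_n(k,l)\to0$ for every $M>1$.*

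Parts (ii) and (iii) do not involve the prior. They show that no other procedure has a threshold of smaller order.

**COROLLARY 1.** *If $\mathbb P(V>v)=v^{-\alpha}$ for $v\ge1$, and $\pi$ is as in Theorem 1, then (i)–(iii) hold with*

$$\nu(k)=\begin{cases}k^{2(1-\alpha)/\{\alpha(2-\alpha)\}},&0<\alpha<1,\\ (\log k)^3,&\alpha=1,\\ k^{1-1/\alpha},&1<\alpha<2,\\ (k/\log k)^{1/2},&\alpha=2,\\ k^{1/2},&\alpha>2.\end{cases}$$

Only $\alpha<1$ needs checking. There $Q(u)=\Gamma(1-\alpha)u^\alpha-\alpha u/(1-\alpha)+O(u^2)$, so d) holds with $\beta=1$. The resulting threshold exceeds $k$ itself when $\alpha<2-\sqrt2$.

The two sides of $\alpha=1$ are hard for different reasons. For $\alpha>1$, repetitions are scarce. For $\alpha<1$ they are plentiful, but $\Theta(y)$ tends to $1-\alpha$, so that only the second-order term carries information about $k$. Accordingly, the tail index alone does not determine the threshold. The positive stable law, with $Q(u)=1-\exp(-u^\alpha)$, satisfies d) with $\beta=2\alpha$ and has $\nu(k)=k^{2/(3\alpha)}$.

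Theorem 1 is proved in the Appendix.

## 4. PARTICULAR ABUNDANCE LAWS

### 4·1. *Gibbs-type and Zipf models*

The Gibbs-type models of Bissiri et al. (2013) have gamma or constant abundances. For a fixed population, those authors find that the posterior error decays polynomially in the first case and exponentially in the second. Both cases fall under a), so for large populations they share the threshold $k^{1/2}$.

Zipf's law corresponds to $\mathbb P(V>v)=1/v$ for $v\ge1$. Here $R(u)=1-e^{-u}$ and $Q(u)=u\{\log(1/u)+1-\gamma_E\}+O(u^2)$, where $\gamma_E$ is Euler's constant. Sampling until $r$ species have appeared leads to the estimator

$$\hat K=D\exp(r/D-1+\gamma_E).$$

Suppose that $r/(\log k)^3\to\infty$ and $r/k\to0$, and put $L=1/\Theta(Y)$. Then $L=\log(1/\tau)+1-\gamma_E+o_p(1)=O_p(\log k)$. By (1),

$$r/D=L+O_p\{(L^3/r)^{1/2}\}=L+o_p(1).$$

Hence $\hat K$ is asymptotically equivalent in probability to $r/(L\tau)$, to $r/Y$, and so to $k$. The term $L^3/r$ explains the cube in c).

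For example, with $k=10^{12}$ and $r=10^6$, the delta method gives $\hat K$ a relative standard error of about 6·5%. With equal frequencies, the same scheme would produce about half a repetition on average.

### 4·2. *The fastest model*

Zipf's law is the fastest of the Pareto laws, but not the fastest of all laws. To compare arbitrary laws we use the prior

$$\pi(l)\propto1/l\qquad(l=1,\ldots,N),\tag{2}$$

and let $N\to\infty$. In the next result $K$ is drawn from (2), and expectations refer to the joint law of $K$ and the data.

**THEOREM 2.** *Let the prior be (2), and let $n=n(N)$.*

*(i) For every law of $V$, if $n\le(\log\log N)^{3-\eta}$ for some $\eta>0$, then $\mathbb P\{|\log(\hat K/K)|\le M\}\to0$ for every estimator $\hat K$ and every $M>0$. In particular, $\mathbb E[\pi_n\{l:|\log(l/K)|\le M\}]\to0$.*

*(ii) There is a discrete law of $V$, depending on neither $N$ nor $\eta$, such that if $n\ge(\log\log N)^{3+\eta}$ for some $\eta>0$, then $\mathbb E[\pi_n\{l:|\log(l/K)|>\varepsilon\}]\to0$ for every $\varepsilon>0$.*

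The sample reveals abundances only up to a common factor. The law in (ii) overcomes this in the manner of an absolute position encoder: near each integer $i$, the support of $\log V$ spells out the binary digits of $i$. About $m=\log\log N$ digits have to be read. This takes about $m$ species, each seen about $m^2$ times.

The same count lies behind the order $n^{1/3}$ of the redundancy of profiles (Acharya et al., 2012), and we deduce (i) from their upper bound. The point of (ii) is that independent abundances from one fixed law attain this exponent.

## APPENDIX

Below, $c$ and $C$ are positive constants that may change from line to line. Set $\alpha=2$ in case a) and $\alpha=1$ in case c). In case c) we may and do assume that $\beta<2$. Write $\nu=\nu(k)$ and $\sigma=\min(\alpha,1)$, and define $B_k$, $h$ and $\kappa$ as follows.

| Case | $B_k$ | $h(y)$ | $\kappa$ |
|---|---|---|---|
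| a), and b) with $\alpha<2$ | $k$ | $y^{\alpha-1}$ | $\alpha$ |
| b) with $\alpha=2$ | $k$ | $y\log(1/y)$ | $2$ |
| c) | $k\log k$ | $\{\log(1/y)\}^{-3}$ | $1$ |
| d) | $k^{1/\alpha}$ | $y^{2(\beta-\alpha)/\alpha}$ | $2\beta-\alpha$ |

By the weak laws of large numbers and the stable limit theorem (Feller, 1971), $T_k/B_k$ converges in distribution to a strictly positive finite limit. Since $\mathbb E(\Gamma_n/n)=1$, it follows that

$$\zeta(s)=\sup_{n\ge1,\,k\ge2}\mathbb P(\Gamma_n/n>sT_k/B_k)\to0\qquad(s\to\infty).$$

We begin with the behaviour of the $q_j$ near zero.

**LEMMA 1.** *Let $u\to0$. In cases a) and b), for some $c_1>0$,*

$$Q(u)\sim u\,\mathbb E(V),\qquad R(u)\sim c_1uh(u),\qquad\sum_{j\ge2}jq_j(u)=O\{uh(u)\}.\tag{A1}$$

*In case c), with $\Lambda(u)=\log(1/u)+c_2$ for some real $c_2$,*

$$|q_1(u)-\lambda u\Lambda(u)|+\sum_{j\ge2}\Big|q_j(u)-\frac{\lambda u}{j(j-1)}\Big|=O(u^\beta).\tag{A2}$$

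*In case d), the remainders $e_j(u)=q_j(u)-\lambda u^\alpha\Gamma(j-\alpha)/j!$ satisfy*

$$|e_j(u)|\le Cu^\beta j^{-1-\beta}\quad(j\ge1),\qquad e_1(u)\sim\beta bu^\beta.\tag{A3}$$

*Proof.* The function $R(u)$ and the sum in (A1) have the form $\mathbb E\{g(uV)\}$, with $g(x)=1-(1+x)e^{-x}$ and $g(x)=x(1-e^{-x})$ respectively. Dominated convergence gives the claim about $Q$ and settles case a). In case b), write

$$\mathbb E\{g(uV)\}=\int_0^\infty g'(x)\,\mathbb P(V>x/u)\,dx,$$

where $0\le g'(x)\le C\min(x,1)$ and $\mathbb P(V>v)\le\min(1,Cv^{-\alpha})$. If $\alpha<2$, divide by $u^\alpha$ and use dominated convergence. If $\alpha=2$, the ranges $x<u$ and $x>1$ contribute $O(u^2)$, and the rest is asymptotic to $g''(0)\lambda u^2\log(1/u)$.

In cases c) and d), let $\Delta(dv)=\mathbb P(V\in dv)-\lambda v^{-1-\alpha}dv$ on $(0,\infty)$. In case c), the sum in (A2) is at most $\int\min(1,u^2v^2)\,|\Delta|(dv)=O(u^\beta)$. With $\Delta_1(dv)=\mathbb P(V\in dv)-\lambda v^{-2}\mathbb I_{\{v>1\}}dv$, we also have

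$$q_1(u)=\lambda u\int_1^\infty\frac{e^{-uv}}v\,dv+u\int v\,\Delta_1(dv)+O\Big\{\int uv\min(1,uv)\,|\Delta_1|(dv)\Big\}.$$

The first integral is $\log(1/u)-\gamma_E+O(u)$, the second is finite, and the last term is $O(u^\beta)$. This proves (A2).

In case d), $e_j(u)=\int e^{-uv}(uv)^j\,\Delta(dv)/j!$. Let $j>\beta$ and $uv_0\le1$. The range $v>v_0$ contributes at most $Cu^\beta\Gamma(j-\beta)/j!$. The range $v\le v_0$ contributes at most $C(uv_0)^j/j!\le Cu^\beta/j!$, because $\int_{(0,v_0]}v\,|\Delta|(dv)<\infty$. This gives the bound in (A3) for $j>\beta$.

For the remaining claims put $E(u)=Q(u)-au^\alpha$, so that $e_j(u)=(-1)^{j+1}u^jE^{(j)}(u)/j!$. The functions $\phi_u(x)=u^{-\beta}E(ux)-bx^\beta$ tend to zero uniformly on $[1,2]$. By the bound just proved, their derivatives of order $j_0=\lfloor\beta\rfloor+2$ stay bounded there. For $j<j_0$ and every $\epsilon>0$, the standard interpolation inequality gives

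$$\|\phi_u^{(j)}\|_\infty\le\epsilon\|\phi_u^{(j_0)}\|_\infty+C_\epsilon\|\phi_u\|_\infty.$$

Hence $\phi_u^{(j)}(1)\to0$ for all $j<j_0$, which completes (A3). □

Call $t$ *moderate* if $(\log k)^{-1}\le t\le(\log k)^{8/\kappa}$. Lemma 1 and substitution show that, uniformly over moderate $t$, for $u=t\nu/B_k$ and $r\asymp(t\nu)^\sigma$,

$$u\to0,\qquad r/k\to0,\qquad kQ(u)\asymp(t\nu)^\sigma,\qquad rh(r/k)\asymp t^\kappa.\tag{A4}$$

The next lemma measures the variation of $G=\Theta^{1/2}$.

**LEMMA 2.** *If $z\to0$ and $y/z\to1$, then $G(y)-G(z)=o\{h(z)^{1/2}\}$. Moreover, for each $\varepsilon\in(0,1)$ there are $c_0>0$ and $y_0\in(0,1)$ such that*

$$\{G(y)-G(z)\}^2\ge c_0h(z)\max\{1,\log(y/z)\}\tag{A5}$$

*whenever $y,z\le y_0$ and $|\log(y/z)|\ge\varepsilon$.*

*Proof.* In case d), (A3) gives

$$\Theta\{Q(u)\}=1-\alpha-(\beta-\alpha)(b/a)u^{\beta-\alpha}\{1+o(1)\}.$$

Together with (A1), this shows that in cases a), b) and d), $G(y)-G(0+)$ is asymptotic to a nonzero multiple of $h(y)^{1/2}$. It therefore has constant sign near zero, and its modulus $\phi$ is regularly varying at zero with some index $\rho>0$. The first claim follows.

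By Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), $\phi(y)/\phi(z)\ge(y/z)^{\rho/4}$ for all small $y,z$ with $y/z\ge e^\varepsilon$. Hence $\phi(y)-\phi(z)\ge(\rho/4)\phi(z)\log(y/z)$. Exchanging $y$ and $z$ gives $\phi(z)-\phi(y)\ge(1-e^{-\rho\varepsilon/4})\phi(z)$ when $y/z\le e^{-\varepsilon}$. These two inequalities yield (A5).

In case c), (A2) gives $G(y)^{-2}=\Lambda\{Q^{-1}(y)\}+1+o(1)$, so that $G^3\sim h^{1/2}$. Since $Q^{-1}$ is regularly varying, $y/z\to1$ implies $G(y)^{-2}-G(z)^{-2}\to0$, which gives the first claim.

Concavity of $Q$ implies $Q^{-1}(y)/Q^{-1}(z)\ge y/z$ for $y\ge z$. Thus, for small $y,z$ with $y/z\ge e^\varepsilon$,

$$G(z)^{-2}-G(y)^{-2}\ge\tfrac12\log(y/z).$$

Convexity of $x\mapsto x^{-1/2}$ then gives $G(y)-G(z)\ge\frac14G(z)^3\log(y/z)$. If instead $y/z\le e^{-\varepsilon}$, then $G(y)\le\{G(z)^{-2}+\varepsilon/2\}^{-1/2}\le G(z)-\varepsilon G(z)^3/8$ for small $z$. Again (A5) follows. □

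The last lemma is used in both directions of Theorem 1. It compensates for a larger population by observing it for a shorter time.

**LEMMA 3.** *Fix $M>1$. Uniformly over $n\ge1$, moderate $t$ and $k\le l\le Mk$, as $k\to\infty$,*

$$\mathrm{TV}_n(k,l)\le\zeta(t\nu/n)+Ct^{\kappa/2}\{\log(l/k)\}^{\sigma/2}+o(1).$$

*Proof.* Put $u=t\nu/B_k$ and $\delta=\log(l/k)$, and let $w\le u$ be chosen below. The profile at a given time lists, for each $j\ge1$, the number of species sighted exactly $j$ times.

Given the counts, the order of the sightings is uniformly random. So one randomized map, which depends on neither the time nor the number of species, turns the profile into $\Pi_n$ when there are at least $n$ sightings, and reports failure otherwise. For any set $\mathcal A$ of partitions, $\mathbb P_k(\Pi_n\in\mathcal A)-\mathbb P_l(\Pi_n\in\mathcal A)$ is therefore at most the sum of two terms. The first is $\mathbb P_k(U_n>u)\le\zeta(t\nu/n)$. The second is the total variation distance between the profile at time $u$ under $\mathbb P_k$ and the profile at time $w$ under $\mathbb P_l$.

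The first profile is made of a $\mathrm{Bin}\{k,Q(u)\}$ number of independent counts with probabilities $q_j(u)/Q(u)$. Replacing this number by a Poisson variable with the same mean costs at most $Q(u)$ in total variation (Barbour & Hall, 1984). It makes the entries of the profile independent Poisson variables with means $kq_j(u)$. Treat the second profile likewise. The two Poisson laws have Hellinger affinity $\exp(-H^2/2)$, where

$$H^2=\sum_{j\ge1}\big[\{kq_j(u)\}^{1/2}-\{lq_j(w)\}^{1/2}\big]^2,$$

so their total variation distance is at most $H$. As $Q(w)\le Q(u)\to0$, it is enough to find $w$ with $H^2\le Ct^\kappa\delta^\sigma+o(1)$. We use the identity $xq_j'(x)=jq_j(x)-(j+1)q_{j+1}(x)$, which the $e_j$ also satisfy.

In cases a) and b), take $w=ue^{-\delta}$, so that $lw=ku$. By (A1), for $w\le x\le u$,

$$\sum_{j\ge1}\Big|x\frac{d}{dx}\frac{q_j(x)}x\Big|\le\frac2x\sum_{j\ge2}jq_j(x)\le Ch(u).$$

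Hence $H^2\le\sum_j|kq_j(u)-lq_j(w)|\le C\delta kuh(u)\le C\delta t^\kappa$, by (A4).

In case c), define $w$ by $lw\Lambda(w)=ku\Lambda(u)$. The derivative of $\log\{x\Lambda(x)\}$ with respect to $\log x$ is at least $1/2$ near zero. So $0\le\log(u/w)\le2\delta$, and

$$1\le\frac{ku}{lw}=\frac{\Lambda(w)}{\Lambda(u)}\le1+\frac{2\delta}{\Lambda(u)}.$$

By the triangle inequality, replacing the $q_j$ by their main terms in (A2) changes $H$ by $O\{(ku^\beta)^{1/2}\}=o(1)$. After this replacement the term $j=1$ vanishes. Since $ku=t(\log k)^2$, the other terms add up to

$$\lambda\{(ku)^{1/2}-(lw)^{1/2}\}^2\le Cku\delta^2/\Lambda(u)^2\le Ct\delta.$$

In case d), take $w=ue^{-\delta/\alpha}$, so that $lw^\alpha=ku^\alpha$ and the main terms cancel:

$$kq_j(u)-lq_j(w)=ku^\alpha\{u^{-\alpha}e_j(u)-w^{-\alpha}e_j(w)\}.$$

For $x\le u$, (A3) bounds $|x^{-\alpha}e_j(x)|$ by $Cu^{\beta-\alpha}j^{-1-\beta}$. It bounds the derivative of $x^{-\alpha}e_j(x)$ with respect to $\log x$ by $Cu^{\beta-\alpha}j^{-\beta}$ in modulus. Thus

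$$|kq_j(u)-lq_j(w)|\le Cku^\beta j^{-1-\beta}\min(1,\delta j).$$

Also $q_j(u)\ge cu^\alpha j^{-1-\alpha}$ for small $u$, by (A3). Using $\min(1,\delta j)^2\le(\delta j)^\alpha$, we obtain

$$H^2\le\sum_j\frac{\{kq_j(u)-lq_j(w)\}^2}{kq_j(u)}\le Cku^{2\beta-\alpha}\delta^\alpha\sum_jj^{-1-2(\beta-\alpha)}\le Ct^\kappa\delta^\alpha.\qquad\square$$

*Proof of Theorem 1.* For (ii), apply Lemma 3 with $M=2$ and a fixed $t$ such that $\zeta(t/A)\le\eta/3$, and then take $\delta$ small. For (iii), apply it with fixed $t$, let $k\to\infty$, and then let $t\to0$.

For a set $W$ of integers, write $\mathbb P_W=\mathbb P(\cdot\mid K\in W)$. To prove necessity in (i), suppose that $n\le A\nu$ along a subsequence, and take $\delta$ from (ii) with $\eta=1/4$. Let $W$ and $W_0$ be the sets of integers in $[e^{\delta/2}k,e^\delta k]$ and $(e^{-\delta/2}k,e^{\delta/2}k)$. Both have prior mass of order $k^{-\gamma}$. Bayes' formula shows that the event $\mathcal A=\{\pi_n(W)\le\xi\pi_n(W_0)\}$ satisfies

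$$\mathbb P_W(\mathcal A)\le\xi\pi(W_0)/\pi(W),$$

which is at most $1/4$ for a small fixed $\xi>0$. By (ii), $\mathbb P_k(\mathcal A)\le1/2$ for large $k$ in the subsequence. Consistency in ratio would force $\mathbb P_k(\mathcal A)\to1$.

For sufficiency we use the testing method of Schwartz (1965). Suppose that $n/\nu\to\infty$, and put

$$t=\min\{n/\nu,(\log k)^{4/\kappa}\},\qquad r=\lceil(t^{1/2}\nu)^\sigma\rceil,\qquad z=r/k,\qquad J=rh(z).$$

By (A4), $z\to0$ and $J\asymp t^{\kappa/2}\to\infty$. Also $r\ge\max\{J,(\log k)^3\}$ for large $k$. Fix $0<\varepsilon<\log2$, and take $c_0$ and $y_0$ from Lemma 2. With $D$ as in (1), let $\hat G=\{D/(r-1)\}^{1/2}$ and

$$\mathcal E=\big\{K_n\ge2r/y_0,\ \ |\hat G-G(z)|\le\tfrac12\{c_0h(z)\}^{1/2}\big\}.$$

This event is determined by $\Pi_n$. Kullback–Leibler divergence dominates squared Hellinger distance, so (1) and Chernoff's bound give

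$$\mathbb P_l\{|\hat G-G(Y)|\ge s\mid Y\}\le2\exp\{-(r-1)s^2\}\qquad(l\ge r,\ s>0).\tag{A6}$$

We first show that $\mathbb P_k(\mathcal E)\to1$. At time $u=t^{3/4}\nu/B_k$, the number of sightings is conditionally Poisson with mean $uT_k$, and so is $O_p(t^{3/4}\nu)=o_p(n)$. The number of species seen by then is binomial with mean of order $(t^{3/4}\nu)^\sigma$, and the ratio of this mean to $r$ diverges. Hence $K_n/r\to\infty$ in probability. Further, $Y/z\to1$ in probability by (1). Lemma 2 and (A6) now give

$$\hat G-G(z)=o_p\{h(z)^{1/2}\}+O_p(r^{-1/2})=o_p\{h(z)^{1/2}\},$$

because $J\to\infty$.

Next let $l$ belong to $S=\{l:|\log(l/k)|\ge2\varepsilon\}$. If $l<2r/y_0$, then $\mathbb P_l(\mathcal E)=0$. Otherwise, use $\mathbb P_l(Y\le y)=\mathbb P\{\mathrm{Bin}(l,y)\ge r\}$ and Chernoff's bound. They show that $|\log(lY/r)|\le\varepsilon$ outside an event of probability at most $2e^{-cr}$. When this inequality holds, we have $Y\le y_0$, $|\log(Y/z)|\ge\varepsilon$ and

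$$\max\{1,\log(Y/z)\}\ge\tfrac12\max\{1,\log(k/l)\}.$$

By (A5), the event $\mathcal E$ then implies $|\hat G-G(Y)|\ge|G(Y)-G(z)|/2$. Combining (A5) and (A6),

$$\mathbb P_l(\mathcal E)\le2e^{-cr}+2\exp[-cJ\max\{1,\log(k/l)\}].$$

For large $k$ the last term is at most $2e^{-cJ/2}\min(1,l/k)^{1+\gamma}$. Since $\sum_l\pi(l)\min(1,l/k)^{1+\gamma}\le Ck^{-\gamma}$ and $r\ge\max\{J,(\log k)^3\}$, we obtain

$$\mathbb E\{\pi_n(S)\mathbb I_{\mathcal E}\}=\sum_{l\in S}\pi(l)\mathbb P_l(\mathcal E)\le Ck^{-\gamma}\exp(-ct^{\kappa/2}).\tag{A7}$$

Finally, put $\delta=\exp(-t^{\kappa/4})$ and $W=\{l:k\le l<(1+\delta)k\}$, so that $\pi(W)\ge c\delta k^{-\gamma}$. If $t=(\log k)^{4/\kappa}$, then $\delta=1/k$ and $W=\{k\}$. Otherwise $t=n/\nu$, and Lemma 3, with $t^2$ in place of $t$, gives

$$\max_{l\in W}\mathrm{TV}_n(k,l)\le\zeta(t)+Ct^\kappa\delta^{\sigma/2}+o(1)\to0.$$

In both cases, the laws of $\Pi_n$ under $\mathbb P_k$ and $\mathbb P_W$ are at distance $o(1)$. As $\mathbb P_W\le\mathbb P/\pi(W)$, (A7) yields

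$$\mathbb E_k\{\pi_n(S)\}\le\mathbb P_k(\mathcal E^c)+o(1)+C\exp(t^{\kappa/4}-ct^{\kappa/2})\to0.\qquad\square$$

*Proof of Theorem 2.* Write $m=\log\log N$.

For (i) we use the following result of Acharya et al. (2012). There is a constant $C$ and, for each $n\ge2$, a probability distribution $\mu_n$ on profiles with this property: if $\mathcal L$ is the law of the profile of $n$ independent draws from any discrete distribution, then $\mathrm{KL}(\mathcal L\,\|\,\mu_n)\le Cn^{1/3}(\log n)^2$.

The same quantity therefore bounds the mutual information between a random frequency vector and the profile. Now $K$ is a function of the frequencies, and $\Pi_n$ is uniformly distributed given its profile. So the mutual information between $K$ and any estimator $\hat K$, randomized or not, is at most $Cn^{1/3}(\log n)^2=o(m)$. For $n=1$ it is zero.

If $\hat K$ were independent of $K$, the event $|\log(\hat K/K)|\le M$ would have probability at most $(2M+1)/\log N$. Fano's inequality thus gives

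$$\mathbb P\{|\log(\hat K/K)|\le M\}\le\frac{o(m)+\log2}{m-\log(2M+1)}\to0.$$

Taking $\hat K$ to be a draw from the posterior gives the second assertion of (i).

For (ii), we first construct the law. For $i\ge0$, let $\theta_i=1/\{2\log\log(i+16)\}$, a decreasing sequence in $(0,1/2)$. Define probabilities $p_i$, summing to one, by $p_{i+1}=p_i\exp(\theta_i-1)$. Let $d_i$ be the largest power of $1/2$ with $d_i\{2+\log_2(i+1)\}\le1/3$, and put

$$S_i=\{0,d_i\}\cup\{(j+2)d_i:\ 2^j\text{ occurs in the binary expansion of }i\}\subset[0,1/3].$$

The least positive element of $S_i$ is $d_i$, so $S_i$ determines $i$. To generate $V$, choose a level $i$ with probability $p_i$, and then take $\log V$ uniformly from the finite set $i+S_i$.

The sets $S_i$ with $i\le3\log N$ have $O(m)$ points each. They are distinct subsets of a common lattice of spacing at least $c/m$. Their pairwise Hausdorff distances are therefore at least $c/m$.

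The prior probability of $K\ge N^{1/m}$ tends to one. We work under $\mathbb P_k$, and all estimates are uniform over $N^{1/m}\le k\le N$. Our estimator uses only the first $n_0=\lceil m^{3+\eta}\rceil$ observations. Put

$$F=m^{2+\eta/2},\qquad\rho=m^{-1-\eta/8},\qquad s=\lceil\log\log m\rceil.$$

Let $i_*$ be the largest $i$ with $kp_i\ge1$. Then $1\le kp_{i_*}<e$ and $\log k-C\le i_*\le2\log k$. We establish three properties, each of which holds with probability tending to one.

The first property is

$$|\log T_k-i_*|\le3s.\tag{A8}$$

Level $i_*-s$ is occupied with probability at least $1-\exp(-e^{s/2})$, which gives the lower bound. Some level above $i_*+s$ is occupied with probability at most $Ce^{-s/2}$. Since $p_{i+1}e^{i+1}=e^{\theta_i}p_ie^i$, the expected total abundance of the levels up to $i_*+s$ is at most

$$Ck\sum_{i\le i_*+s}p_ie^i\le\frac{Ckp_{i_*+s}\,e^{i_*+s}}{\theta_{i_*+s}}\le Ce^{i_*+s}\log m\le Ce^{i_*+2s}.$$

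Markov's inequality completes (A8).

The second property concerns the levels in $\mathcal I=\{i:|i-i_*+\log(n_0/F)|\le3s+4\}$, which lie in $[0,3\log N]$ for large $N$. It states that, for all $i\in\mathcal I$, every point of $i+S_i$ is the log-abundance of some species, and level $i$ contains $kp_i\{1+O(m^{-1/4})\}$ species.

To see this, note that $\min\mathcal I\to\infty$, $\theta_i\to0$ and $s=o(\log m)$. Hence $kp_i=m^{1+\eta/2+o(1)}$ for $i\in\mathcal I$. Each of the $O(ms)$ points in question is thus missed with probability at most $\exp(-m^{\eta/2+o(1)})$. Chebyshev's inequality, summed over the $O(s)$ levels, controls the numbers of species.

The third property concerns the count $N_j$ of species $j$. Given the abundances, it is binomial with mean $M_j=n_0V_j/T_k$. The property is that, for all $j\le k$,

$$|\log(N_j/M_j)|\le\rho\ \text{ if }M_j\ge Fe^{-2},\qquad N_j<F\ \text{ otherwise}.\tag{A9}$$

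At most $n_0$ species are of the first kind, and $F\rho^2=m^{\eta/4}$. Chernoff's bounds show that (A9) fails with probability at most

$$2n_0\exp(-cm^{\eta/4})+\sum_{j:\,M_j<Fe^{-2}}(eM_j/F)^F\le2n_0\exp(-cm^{\eta/4})+n_0e^{2-F}\to0.$$

We now define the estimator. Let $y$ be the smallest value of $\log N_j$ that exceeds $\log F+1$, and let $Z=\{j:|\log N_j-y|\le1/2\}$. Choose $\hat\imath\le3\log N$ to minimize the Hausdorff distance from $S_{\hat\imath}$ to

$$\hat S=\{\log N_j-\min_{j'\in Z}\log N_{j'}:j\in Z\}.$$

Set $\hat K=|Z|/p_{\hat\imath}$, or $\hat K=1$ if $y$ does not exist.

Assume the three properties, with $N$ large. Let $i'$ be the integer with $i'+\log(n_0/T_k)\in(\log F+2,\log F+3]$. By (A8), $i'\in\mathcal I$, so some species has log-abundance $i'$. By (A9), $y$ exists and $y\le\log F+3+\rho$.

Let $i$ be the level of a species that attains $y$. Then $i+\log(n_0/T_k)\in(\log F,\log F+4)$, and hence $i\in\mathcal I$. Log-abundances differ by at most $1/3$ within a level, and by at least $2/3$ between levels. So (A9) shows that $Z$ consists of exactly the species of level $i$.

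By the second property and (A9), $\hat S$ is within Hausdorff distance $2\rho=o(1/m)$ of $S_i$. It follows that $\hat\imath=i$ and $\hat K=k\{1+O(m^{-1/4})\}$. Thus $\hat K/K\to1$ in probability under the joint law.

If $K'$ is drawn from $\pi_n$, then $(K',\Pi_n)$ has the same law as $(K,\Pi_n)$, so that $\hat K/K'\to1$ as well. Hence $K'/K\to1$ in probability, which is (ii). □
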